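# SHORT PROOFS FOR UNCAPACITATED LOT-SIZING WITH START-UP COSTS

Claude

*Autonomous unpublished manuscript*

We give a one-pass greedy proof of Wolsey's theorem that his exponential family of inequalities for lot-sizing with start-up costs has an equivalent polynomial reformulation. A second greedy construction gives a short proof of the convex hull result announced at the end of his paper, and hence of the tightness of the facility location formulation. These last two results are proved for the model without the constraints $z_i\le 1-x_{i-1}$. A four-period example shows that they fail when those constraints are kept, although the linear programs still give the correct optimal value if start-up costs are nonnegative.

---

A machine that incurs a charge whenever it is switched on can be modeled by adding start-up variables to the uncapacitated lot-sizing problem. We are given demands $d_1,\dots,d_T\ge0$ and an initial state $x_0\in\{0,1\}$. The variables $y_i,s_i,x_i,z_i$ represent production, stock, setup and start-up in period $i$. Write $[i,l]=\{i,\dots,l\}$, $N=[1,T]$, $y(S)=\sum_{j\in S}y_j$ and $d_{il}=d([i,l])$. The constraints, for $i\in N$, are

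$$s_{i-1}+y_i=d_i+s_i,\qquad s_0=s_T=0,\qquad s_i,y_i\ge0, \tag{1}$$

$$y_i\le d_{iT}x_i,\qquad x_i\le x_{i-1}+z_i,\qquad 0\le x_i,z_i\le1, \tag{2}$$

$$z_i\le x_i, \tag{3}$$

$$z_i\le 1-x_{i-1}. \tag{4}$$

With $x$ and $z$ integer, let $X_0$ be the solution set of (1)–(2), $X_1$ that of (1)–(3), and $X$ that of (1)–(4). Wolsey (1989) studies the problem of minimizing $py+hs+cx+fz$ over $X$.

The main result proved in that paper, its Proposition 3, identifies a polyhedron $Y$, defined by exponentially many valid inequalities, with the projection of a polyhedron $Z$ of polynomial size. Following Martin (1991), the proof writes separation as an integer program, establishes integrality through a shortest path model, dualizes, and eliminates one group of dual variables. Our proof replaces all four steps by the direct construction of a point of $Z$. Its idea, to pack greedily and then read a cover backward from the tight constraints, is classical; see Hoffman, Kolen and Sakarovitch (1985).

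Wolsey's closing note reports van Hoesel's stronger result that an enlarged family describes the convex hull. This appeared in van Hoesel, Wagelmans and Wolsey (1994), and it extends the theorem of Barany, Van Roy and Wolsey (1984) for the model without start-ups. As we recall it (we did not have the full text), the 1994 proof uses the technique of Lovász (1979), constructing for each objective an inequality that is tight at every optimal solution. We instead round a fractional point at no expected loss. For the model without start-ups, Bertsimas, Teo and Vohra (1999) prove integrality by randomized rounding. The representation of fractional values by subsets of $[0,1)$ follows Zuckerberg (2016), whose method Bärmann and Schneider (2021) apply to that model. We have not seen the rounding rule of Section 3 elsewhere.

Section 1 presents the inequalities. Section 2 proves the reformulation theorem in full, using only the definitions, and obtains a separation algorithm. Sections 3 and 4 describe the convex hulls of $X_0$ and $X_1$, and Section 5 gives the counterexample for $X$. The only outside result used is the separating hyperplane theorem, in Section 3.

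## 1. THE VALID INEQUALITIES

For $S\subseteq N$ and $t\in N$, define

$$g_t^S=\begin{cases}x_t&\text{if $S$ has no element before $t$,}\\ \min\{x_t,\ z_{q+1}+\dots+z_t\}&\text{if $q$ is the last element of $S$ before $t$.}\end{cases}$$

This depends on $S$ only through $S\cap[1,t-1]$. The following proof is the usual first-setup argument, as in Wolsey (1989).

**Proposition 1.** *For every $l\in N$ and $S\subseteq[1,l]$, all points of $X_0$ satisfy*

$$y(S)\le\sum_{j\in S}d_{jl}\,g_j^S+s_l. \tag{5}$$

**Proof.** If $S$ contains no setup period, then $y(S)=0$. Otherwise let $t$ be the first one. Any earlier $q\in S$ has $z_{q+1}+\dots+z_t\ge x_t-x_q=1$, so $g_t^S=1$. Now (5) follows from $y(S)\le y([t,l])\le d_{tl}+s_l$. ∎

Condition (5) abbreviates the linear inequalities obtained by selecting one term from each minimum. These form the enlarged family (2′) of Wolsey's closing note.

His original family is a special case. For an interval $I=[i,t]\subseteq[1,l]$, put

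$$C_l(I)=d_{il}x_i+\sum_{k=i+1}^{t}d_{kl}z_k .$$

Let $S$ be the union of $r\ge0$ disjoint intervals $S_1,\dots,S_r\subseteq[1,l]$. Select $x_j$ at the first period of each interval and $z_j$ at its other periods. As $s_l=y([1,l])-d_{1l}$, the result is

$$y([1,l]\setminus S)+\sum_{k=1}^rC_l(S_k)\ge d_{1l}. \tag{6}$$

When $z\le x$, merging two adjacent intervals cannot increase the left side. It then makes no difference whether the intervals are allowed to be adjacent.

## 2. THE POLYNOMIAL REFORMULATION

Let $Y$ be the set of $(y,x,z)\ge0$ with $z\le x$ that satisfy all the inequalities (6). Let $Z$ be the set of $(y,x,z,\pi)$ with $(y,x,z)\ge0$ and $z\le x$ such that, for every $l\in N$,

$$\pi_{il}\le y_i\quad(i\le l),\qquad\qquad \sum_{i\in I}\pi_{il}\le C_l(I)\quad(I\subseteq[1,l]\text{ an interval}), \tag{7}$$

$$\sum_{i=1}^l\pi_{il}\ge d_{1l}. \tag{8}$$

These are Wolsey's polyhedra. His constraints $\pi_{il}\le d_{il}x_i$ are those of the one-period intervals.

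**Proposition 2** (Wolsey's Proposition 3). $\operatorname{proj}_{y,x,z}Z=Y$.

**Proof.** At a point of $Z$, the left side of (6) is at least $\sum_{i\le l}\pi_{il}$ by (7), and hence at least $d_{1l}$ by (8).

Conversely, take $(y,x,z)\in Y$ and fix $l$. Each constraint in (7) bounds a sum of consecutive variables. For $t=1,\dots,l$ in turn, give $\pi_{tl}$ the largest value allowed by the constraints that end at $t$. Then (7) holds, and for every $t$ some constraint ending at $t$ is tight.

Take a tight constraint ending at $l$. If it begins at $i>1$, take a tight constraint ending at $i-1$, and continue in this way. The index sets of the chosen constraints partition $[1,l]$. Let $S_1,\dots,S_r$ be the index sets of those of the second kind, and let $S$ be their union. Adding the chosen equations and using (6) gives

$$\sum_{i=1}^l\pi_{il}=y([1,l]\setminus S)+\sum_{k=1}^rC_l(S_k)\ge d_{1l},$$

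which is (8). ∎

### Separating the Inequalities (6)

The construction can be run at any $(y,x,z)\ge0$. Let $\rho_t$ be the smallest upper bound placed on $\pi_{tl}$ by the interval constraints ending at $t$. Such an interval is either $\{t\}$ or an extension of one ending at $t-1$, so

$$\rho_1=d_{1l}x_1,\qquad \rho_t=\min\{d_{tl}x_t,\ \rho_{t-1}-\pi_{t-1,l}+d_{tl}z_t\},\qquad \pi_{tl}=\min\{y_t,\rho_t\}.$$

The two halves of the proof show that $\sum_t\pi_{tl}$ is the minimum of the left side of (6), and that the backward pass attains it. We thus find a most violated inequality, if there is one, in $O(T^2)$ operations. The recursion also gives $\pi\ge0$, so Proposition 2 holds with or without this sign condition.

## 3. THE CONVEX HULL

Let $P$ be the polytope defined by (1), (2) and (5). We round a point of $P$ one period at a time. The rule is to give the available setups to the outcomes whose cheapest setup period so far has the highest production cost.

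Given $p\in\mathbb R^T$, call a set of the form $\{j\in N:p_j\le\alpha\}$, with $\alpha\in\mathbb R$, a *level set*. Write $a^+=\max\{a,0\}$.

**Proposition 3.** *Let $p\in\mathbb R^T$, and let $x,z\in[0,1]^T$ satisfy $x_t\le x_{t-1}+z_t$ for all $t$. There are random 0–1 vectors $\hat x,\hat z$, with $\hat x_0=x_0$, that have the following properties.*

a. *$E\hat x=x$, $E\hat z=z$, and $\hat x_t\le\hat x_{t-1}+\hat z_t$ for all $t$. If $z\le x$, then $\hat z\le\hat x$.*

b. *For every level set $S$ and every $k\in N$,*

$$\Pr\big(\hat x_j=1\text{ for some }j\in S\cap[1,k]\big)=\min\Big\{1,\sum_{j\in S\cap[1,k]}g_j^S\Big\}.$$

**Proof.** The sample space is $\Omega=[0,1)$ with Lebesgue measure $|\cdot|$. All sets below can be taken to be finite unions of intervals. We build the events $A_t=\{\hat x_t=1\}$ in order, starting from $A_0=\Omega$ if $x_0=1$ and $A_0=\emptyset$ otherwise.

At step $t$, the *price* of $\omega\in\Omega$ is $\min\{p_j:1\le j<t,\ \omega\in A_j\}$, with $\min\emptyset=\infty$. Form $A_t$ from two selections, each of which takes the highest prices first:

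1. Select from $A_{t-1}$ a set $K$ of measure $(x_t-z_t)^+$. This is possible because $|A_{t-1}|=x_{t-1}\ge x_t-z_t$.
2. Select from $\Omega\setminus K$ a set $B$ of measure $\min\{x_t,z_t\}$. This is possible because the two measures add up to $x_t\le1$.

Put $A_t=K\cup B$. Let $\hat z_t$ be the indicator of a set of measure $z_t$ containing $B$, namely $B$ itself if $z_t\le x_t$. This gives (a).

For (b), fix $S=\{j:p_j\le\alpha\}$ and write $g_t=g_t^S$. Let

$$U_t=\Omega\setminus\bigcup_{j\in S,\ j<t}A_j,\qquad b_t=|A_{t-1}\cap U_t|.$$

The points of $U_t$ are exactly those whose price at step $t$ exceeds $\alpha$, so both selections take them first. Hence

$$|A_t\cap U_t|=\min\big\{|U_t|,\ \min\{|K|,b_t\}+|B|\big\}=\min\{|U_t|,\ x_t,\ b_t+z_t\}. \tag{9}$$

We deduce by induction that

$$|A_t\cap U_t|=\min\{|U_t|,g_t\}. \tag{10}$$

For $t=1$ this holds because $b_1+z_1=x_0+z_1\ge x_1=g_1$. Let $t>1$.

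**Case 1.** $t-1\in S$. Then $b_t=0$ and $g_t=\min\{x_t,z_t\}$, so (9) is (10).

**Case 2.** $t-1\notin S$. Then $U_t=U_{t-1}$, so $b_t=\min\{|U_t|,g_{t-1}\}$ by induction. Also $g_t=\min\{x_t,\ g_{t-1}+z_t\}$, because $x_t\le x_{t-1}+z_t$. Substituting in (9) gives (10).

Thus $|U_{t+1}|=(|U_t|-g_t)^+$ for $t\in S$, while $U_{t+1}=U_t$ for $t\notin S$. Since $|U_1|=1$, we obtain $|U_{k+1}|=(1-\sum_{j\in S\cap[1,k]}g_j)^+$, which is (b). ∎

**Proposition 4.** a. *$\operatorname{conv}X_0=P$, and $\operatorname{conv}X_1=P\cap\{z\le x\}$.*

b. *If $f\ge0$, then $py+hs+cx+fz$ has the same minimum over $X$ as over $P$.*

**Proof.** Proposition 1 gives $\operatorname{conv}X_0\subseteq P$. Take $(y,s,x,z)\in P$ and any linear objective. As $\operatorname{conv}X_0$ is compact, the reverse inclusion follows from the separating hyperplane theorem once we find a point of $X_0$ that costs no more than $(y,s,x,z)$. After eliminating $s$ by (1), we may assume that the objective is $py+cx+fz$, with coefficients of any sign.

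Draw $(\hat x,\hat z)$ as in Proposition 3. Produce each demand $d_k$ in a period $j\le k$ with $\hat x_j=1$ and $p_j$ least, leaving it unproduced if there is no such period. Call the resulting production vector $\hat y$.

Let $S$ be a level set. Demand $d_k$ is assigned to a period of $S$ exactly when the event in Proposition 3(b) occurs. Let $l\in[0,T]$ be the largest index with $\sum_{j\in S\cap[1,l]}g_j^S<1$. Then

$$\begin{aligned}E\,\hat y(S)&=\sum_{k=1}^{l}d_k\sum_{j\in S\cap[1,k]}g_j^S+d_{l+1,T}\\&=\sum_{j\in S\cap[1,l]}d_{jl}\,g_j^S+s_l+y([l+1,T])\ \ge\ y(S).\end{aligned} \tag{11}$$

The second equality uses (1). The inequality uses $y\ge0$ and (5) for $S\cap[1,l]$, the latter being trivial when $l=0$.

For $S=N$, (11) says that $E\,\hat y(N)\ge d_{1T}$. Since $\hat y(N)\le d_{1T}$ always, all positive demands are produced with probability one. The random plan, with the stocks given by (1), therefore lies in $X_0$ with probability one.

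For every $v\in\mathbb R^T$,

$$pv=p_{\max}\,v(N)-\int_{p_{\min}}^{p_{\max}}v(\{j:p_j\le\alpha\})\,d\alpha .$$

Together with (11) and $E\,\hat y(N)=y(N)$, this gives $E\,p\hat y\le py$. The expected setup and start-up costs are exactly $cx$ and $fz$. Some outcome in $X_0$ therefore costs no more than $(y,s,x,z)$. If $z\le x$, that outcome lies in $X_1$, and the same separation argument completes (a).

For (b), replace $z_t$ by $(x_t-x_{t-1})^+$ for every $t$ in an optimal point of $X_0$. The new point lies in $X$, and its cost is no greater because $f\ge0$. ∎

## 4. THE FACILITY LOCATION REFORMULATION

For $i\le l$, let $y_{il}\ge0$ be the part of $d_l$ produced in period $i$. Let $W$ be defined by (1), (2) and

$$\sum_{i=1}^ly_{il}=d_l\quad(l\in N),\qquad \sum_{l=i}^Ty_{il}=y_i\quad(i\in N),$$

$$\sum_{t=i}^ky_{tl}\le d_l\,(x_i+z_{i+1}+\dots+z_k)\qquad(i\le k\le l). \tag{12}$$

Then $W\cap\{z\le x\}$ is Wolsey's $W^{\mathrm{UFL}}$ with the constraints (1) and (2) added.

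**Proposition 5.** *The projections of $W$ and $W\cap\{z\le x\}$ on $(y,s,x,z)$ are $\operatorname{conv}X_0$ and $\operatorname{conv}X_1$, respectively.*

**Proof.** By Proposition 4, it suffices to show that $X_0\subseteq\operatorname{proj}W\subseteq P$.

Given a point of $X_0$, assign production to demand first in, first out. The left side of (12) is at most $d_l$. If it is positive, then $x_t=1$ for some $t\in[i,k]$, and (2) gives $x_i+z_{i+1}+\dots+z_k\ge1$. So (12) holds.

Now take a point of $W$, a set $S\subseteq[1,l]$ and a period $k\le l$. List $S\cap[1,k]$ in increasing order, and begin a new block at every $j$ with $g_j^S=x_j$. Over a block with first element $i$ and last element $m$, the values $g_j^S$ add up to $x_i+z_{i+1}+\dots+z_m$. Applying (12) to each such interval $[i,m]$ and demand $k$ gives

$$\sum_{j\in S\cap[1,k]}y_{jk}\le d_k\sum_{j\in S\cap[1,k]}g_j^S .$$

Sum over $k\le l$, and add $\sum_{j\in S}\sum_{k>l}y_{jk}\le y([1,l])-d_{1l}=s_l$. The result is (5). ∎

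## 5. A FOUR-PERIOD EXAMPLE

Wolsey's closing note states the convex hull result for $X$, whose definition includes (4). Read literally, that statement is false, so the restriction to $X_0$ and $X_1$ in Propositions 4(a) and 5 is necessary. Proposition 2 is unaffected.

Let $T=4$, $d=(1,1,1,1)$ and $x_0=0$. The first two rows of Table I, with the stocks given by (1), are points of $X_1$.

**Table I.** Two Points of $X_1$ and Their Midpoint

| | $x$ | $z$ | $y$ |
|---|---|---|---|
| First point | $(1,1,1,0)$ | $(1,0,1,0)$ | $(1,3,0,0)$ |
| Second point | $(1,0,0,1)$ | $(1,0,0,1)$ | $(3,0,0,1)$ |
| Midpoint | $(1,\frac12,\frac12,\frac12)$ | $(1,0,\frac12,\frac12)$ | $(2,\frac32,0,\frac12)$ |

The midpoint lies in $P=\operatorname{proj}W$, and it satisfies both (3) and (4). Suppose that it is a convex combination of points of $X$. Each of these must satisfy with equality the constraints that are tight at the midpoint, so

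$$x_1=1,\qquad x_3=z_3=1-x_2,\qquad x_4=z_4=1-x_3 .$$

The only possible setup vectors are $(1,1,0,1)$ and $(1,0,1,0)$, and each must have total weight $\frac12$. With the first, $y_2+y_4\le3$, since $y_1\ge1$ and $y(N)=4$. With the second, $y_2+y_4=0$. The combination therefore has $y_2+y_4\le\frac32$, whereas the midpoint has $y_2+y_4=2$. Hence the midpoint is not in $\operatorname{conv}X$.
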